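\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Marriage through friends: a short proof by concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of Bolletta and Merlino. In their large marriage market with homogeneous individuals, over the range where an interior equilibrium exists, socialization and the rates of meeting through friends rise with the arrival rate of direct meetings when that rate is low, and fall when it is high. The proof rests on one observation: the equilibrium condition sets a sum of monomials with positive coefficients equal to one, so its solution is concave on a logarithmic scale. The equilibrium is never differentiated.
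\end{abstract}

\section{Introduction}

Economists have treated marriage as the outcome of a market at least since \cite{becker1973}. The way this market operates has recently changed, as online dating has displaced introductions by friends in the US \citep{rosenfeld2019}. \cite{bm}, henceforth BM, explain this displacement with a model in which friendships are costly. More frequent direct meetings give one's friends more dates to pass on, but they also make friends less necessary.

The main result of BM, their Proposition 3, says which force prevails in the interior symmetric equilibrium of a large market with homogeneous individuals.\footnote{Numbering and comments refer to the arXiv version of BM dated March 2022.} Socialization rises with the arrival rate $a$ of direct meetings up to a unique threshold, and falls afterwards. The two rates of meeting through friends, $\Upsilon$ and $\Psi$, and their sum $m$, rise when $a$ is low and fall when $a$ is high.

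To prove this, BM differentiate the equilibrium condition implicitly. They sign the denominator of the resulting fraction by monotonicity in two parameters, and its numerator by solving a quadratic equation. They then differentiate each matching rate and study its limit as $a\to1$. Two of these steps need further argument. The coefficients of the quadratic depend on $a$ through the equilibrium, so uniqueness of its root does not by itself give a unique threshold. Moreover, for a given cost of socialization, the interior equilibrium disappears before $a$ reaches $1$.

Our purpose is to replace all these steps with a single one. Written in terms of $a$ and $\Upsilon$, the equilibrium condition is a series with positive coefficients. It follows at once that $\log\Upsilon$ is a strictly concave function of $\log a$. The same is then true of $\log(a\Upsilon)$, which differs from it by a linear term. Since socialization is an increasing function of $\Upsilon$, and $\Psi$ is an increasing function of $a\Upsilon$, both parts of the result follow together. The argument also shows that $\Psi$ turns exactly once, which is more than the original proposition asserts.

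The closest earlier work, besides BM, is the model of job contact networks of \cite{galeotti2014}. They find that networking is non-monotonic in the job separation rate, and the monotonicity argument we use for existence and uniqueness goes back to them. Matching rates with an inverted-U shape also appear in \cite{calvo2004} and \cite{angelis2026}, as functions of connectivity or search intensity. We know of no proof of the result of BM other than their own.

The tool we use is classical. Sums of monomials with positive coefficients become convex in logarithmic variables. This fact underlies geometric programming, where it also determines the curvature of trade-off curves \citep{duffin1967,boyd2007}; see \cite{niculescu2000} for power series. Our contribution is to notice that the equilibrium condition has this form. No result from any of these works is needed to check the proofs.

Section \ref{model} recalls the model, and Section \ref{main} states the main result. Section \ref{further} adds three refinements, on which the main result does not depend. Section \ref{conclusions} offers closing remarks, and Appendix A contains the proofs.

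\section{The model}\label{model}

The model is that of BM with a single level of education.

\subsection{Marriages and friendships}

There are $n$ men and $n$ women, all married at the outset. Marriage is worth $1$ and being single is worth $0$. Events occur in the following order.
\begin{enumerate}
\item Each individual $i$ picks a level of socialization $s_i\ge0$ and pays $cs_i$, where $c>0$. As in \cite{cabrales2011}, two individuals $i$ and $j$ of the same gender become friends with probability $\min\{s_is_j/S,1\}$, independently across pairs. Here $S$ is the total socialization of that gender, and no links form if $S=0$.
\item Each couple divorces with probability $d\in(0,1)$. Each individual directly meets someone of the other gender with probability $a\in(0,1)$.
\item A married individual who has met someone passes the date to a single friend chosen at random, if there is one.
\end{enumerate}
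Throughout, we write
\[
k=\frac{1-d}{d},\qquad \gamma=\frac{c}{d(1-d)}.
\]

\subsection{Meetings through friends}

In the large market of BM, groups are given their expected sizes and $n\to\infty$. Suppose that a single individual $i$ has chosen $s_i$ and everyone else has chosen $s>0$. Links involving $i$ have probability $p_i\sim s_i/n$, and other links have probability $p\sim s/n$.

Friendships can help $i$ in two ways. First, a married person whom $i$ meets may have a single friend. This has probability $1-(1-p)^{dn}$, which tends to
\begin{equation}\label{ups}
\Upsilon(s)=1-e^{-ds}.
\end{equation}
Second, $a(1-d)n$ individuals of $i$'s gender have a date to pass on. Each of them independently passes it to $i$ with probability
\[
p_i\,\mathbb{E}\Big[\frac1{1+B}\Big]=p_i\,\frac{1-(1-p)^{dn}}{dnp},
\]
where $B\sim\mathrm{Bin}(dn-1,p)$ counts that person's other single friends. The probability that $i$ receives at least one such date therefore tends to
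\begin{equation}\label{psi}
\Psi(s_i,s)=1-e^{-ka\Upsilon(s)s_i/s}.
\end{equation}
The marriage rate through friends is $m=\Upsilon+\Psi$.

\subsection{Utilities and equilibrium}

Individual $i$ obtains
\begin{equation}\label{eu}
EU(s_i,s)=(1-d)+d^2a+da(1-d)\Upsilon(s)+d(1-a)\Psi(s_i,s)-cs_i .
\end{equation}
An interior symmetric equilibrium is a number $s^*>0$ that maximizes $EU(\cdot,s^*)$ over $[0,\infty)$. We denote the corresponding rates by $\Upsilon^*$, $\Psi^*$ and $m^*$.

\section{Endogenous friendship network}\label{main}

We begin with existence and uniqueness. This is Proposition 2 of BM, with the equilibrium condition in the form that we need. For $a>0$ and $0\le u<1$, let
\begin{equation}\label{G}
G(a,u)=a+\frac{\gamma}{a}\,e^{kau}\Big(1+\frac u2+\frac{u^2}3+\cdots\Big).
\end{equation}

\begin{proposition}\label{prop:eq}
Let $a,d\in(0,1)$ and $c>0$. The large market has an interior symmetric equilibrium exactly when $c<ad(1-a)(1-d)$. In that case the equilibrium is unique, and $\Upsilon^*$ is the only $u\in(0,1)$ with $G(a,u)=1$.
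\end{proposition}

We now hold $c$ and $d$ fixed and vary $a$. The condition in Proposition \ref{prop:eq} reads $\gamma<a(1-a)$. It can hold only if $c<d(1-d)/4$, and it then holds precisely on the interval
\[
I=(a_-,a_+),\qquad a_\pm=\frac{1\pm\sqrt{1-4\gamma}}2 .
\]
Call a function on an open interval \emph{single-peaked} if it is strictly increasing up to some interior point, its peak, and strictly decreasing from that point on. The next statement contains Proposition 3 of BM.

\begin{proposition}\label{prop:main}
Fix $d\in(0,1)$ and $0<c<d(1-d)/4$, and regard the interior symmetric equilibrium of the large market as a function of $a\in I$.
\begin{enumerate}
\item Socialization $s^*$ and the rate $\Upsilon^*$ are single-peaked, with a common peak $\bar a$.
\item The rate $\Psi^*$ is single-peaked, with a peak $\hat a\ge\bar a$. Hence $\Upsilon^*$, $\Psi^*$ and $m^*$ are all strictly increasing on $(a_-,\bar a]$ and strictly decreasing on $[\hat a,a_+)$.
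\end{enumerate}
\end{proposition}

Intuitively, the network vanishes at both ends of $I$. At the lower end friends have too few dates to offer, and at the upper end they are too rarely needed. Concavity on the logarithmic scale rules out any oscillation in between. The rate $\Psi^*$ depends on the supply of dates as well as on the network, so it cannot peak before socialization does.

\section{Further properties of the equilibrium}\label{further}

Three questions remain. The first is how $m^*$ behaves between the two peaks. The second arises because BM, in proving their Proposition 1, use the weighted marriage rate
\[
\widetilde m=a(1-d)\Upsilon+(1-a)\Psi
\]
in place of $m$, and one may ask whether their result also holds for it. The third is whether the threshold, which BM denote by $\bar a(d)$, depends on the cost.

\begin{proposition}\label{prop:further}
Under the assumptions of Proposition \ref{prop:main}:
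\begin{enumerate}
\item The marriage rate $m^*$ is single-peaked on $I$.
\item The weighted rate $\widetilde m^*$ is strictly increasing near $a_-$ and strictly decreasing near $a_+$.
\item The threshold $\bar a$ is below $1/2$ and, for given $d$, strictly increasing in $c$.
\end{enumerate}
\end{proposition}

In words, once more frequent direct meetings start to reduce $m^*$, they keep doing so until the network disappears. The initial rise and the final fall occur under either definition of the marriage rate. Part 3 shows that holding $c$ fixed in Proposition \ref{prop:main} is unavoidable, since no threshold serves all costs at once.

\section{Conclusions}\label{conclusions}

With homogeneous individuals, the comparative statics of BM follow from the concavity of $\log\Upsilon^*$ in $\log a$. That concavity depends only on the signs of the coefficients in the equilibrium condition, and not on their values. We have not treated the market with two levels of education, whose equilibrium comparative statics BM explore by simulation. Whether a similar change of variables helps there is a question for future work.

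\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
The utility \eqref{eu} is strictly concave in $s_i$. So $s>0$ is an equilibrium if and only if the first-order condition holds at $s_i=s$. With $u=\Upsilon(s)\in(0,1)$, this condition is
\[
(1-d)\,a(1-a)\,\frac us\,e^{-kau}=c .
\]
Substituting $ds=-\log(1-u)=u(1+u/2+u^2/3+\cdots)$ turns it into $G(a,u)=1$. As $u$ goes from $0$ to $1$, $G(a,u)$ increases strictly and continuously from $a+\gamma/a$ to $\infty$. Hence there is a root in $(0,1)$ exactly when $\gamma<a(1-a)$, and it is unique.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Put $x=\log a$ and $f(x)=\log\Upsilon^*(a)$ for $a\in I$. Expanding the exponential in \eqref{G} gives, for $y<0$,
\begin{equation}\label{series}
G(e^x,e^y)=e^x+\sum_{r,j\ge0}\frac{\gamma k^r}{r!\,(j+1)}\;e^{(r-1)x+(r+j)y}.
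\end{equation}
Every term is convex in $(x,y)$, and the first is strictly convex in $x$. The sum equals $1$ on the graph of $f$, so it is less than $1$ at each interior point $(x,y)$ of a chord of that graph. Since the sum increases in $y$, such a point has $y<f(x)$. Thus $f$ is strictly concave.

By \eqref{G}, $1+\Upsilon^*/2\le a(1-a)/\gamma$, so $\Upsilon^*\to0$ as $a\to a_\pm$. Therefore
\[
f(x)=\log\Upsilon^*\qquad\text{and}\qquad x+f(x)=\log(a\Upsilon^*)
\]
are strictly concave and tend to $-\infty$ at both ends of their domain. Each is thus single-peaked. The second increases wherever the first does, so it peaks no earlier.

Finally, $s^*=-\log(1-\Upsilon^*)/d$ is a strictly increasing function of $\Upsilon^*$, and $\Psi^*=1-e^{-ka\Upsilon^*}$ is a strictly increasing function of $a\Upsilon^*$. This gives the claims on $s^*$, $\Upsilon^*$ and $\Psi^*$, and the claim on $m^*$ follows by addition.
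\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:further}]
Write $\ell(u)=-\log(1-u)$.

\medskip\noindent\textbf{Part 1.} We apply the chord argument in the plane of the two matching rates. For $(u,v)\in(0,1)^2$, let $A(u,v)=\ell(v)/(ku)$, which is the value of $a$ that solves $v=1-e^{-kau}$. Set
\[
P=(1-v)\ell(v),\qquad Q=ku-\ell(v),\qquad R=u\,\ell(u).
\]
Substitution in \eqref{G} gives
\begin{equation}\label{PQR}
1-G\big(A(u,v),u\big)=\frac{PQ-\gamma k^2R}{kuP}.
\end{equation}
The function $Q$ is concave, and $P$ is positive and strictly concave in $v$. Moreover, $\sqrt R$ is strictly convex in $u$. Indeed, with $w=u/(1-u)$ we have $u\le\ell(u)\le w$ and $w-u=uw$, so
\[
2RR''-(R')^2=2\ell(u)w^2-\big(w-\ell(u)\big)^2\ge(2u-u^2)w^2>0 .
\]

Take $a_0<a<a_1$ in $I$, and consider the segment joining the values of $(\Upsilon^*,\Psi^*)$ at $a_0$ and at $a_1$. At its ends, $A$ equals $a_0$ and $a_1$, so $A(u,v)=a$ at some interior point $(u,v)$. Also, $Q=ku(1-A)$ is positive at the ends, and hence on the whole segment. The geometric mean of two positive numbers is concave and strictly increasing in each of them. Therefore $\sqrt{PQ}-k\sqrt{\gamma R}$ is concave along the segment, and strictly so because at least one coordinate varies. By \eqref{PQR} it vanishes at the ends, so it is positive at $(u,v)$. That is, $G(a,u)<1$.

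It follows that $\Upsilon^*(a)>u$ and $\Psi^*(a)>1-e^{-kau}=v$, whence
\begin{equation}\label{quasi}
m^*(a)>u+v\ge\min\{m^*(a_0),m^*(a_1)\}.
\end{equation}
By the proof of Proposition \ref{prop:main}, $m^*$ is positive and continuous, and it tends to $0$ at both ends of $I$. So it has a maximizer in $I$. Taking $a_1$, and then $a_0$, to be this maximizer in \eqref{quasi} shows that $m^*$ strictly increases to its left and strictly decreases to its right.

\medskip\noindent\textbf{Part 2.} It suffices to show that both terms of $\widetilde m^*$ are single-peaked. We have already seen this for $a\Upsilon^*$. For the other term, with $x$ and $f$ as above,
\[
\log\big((1-a)\Psi^*\big)=\log(1-e^x)+\varphi\big(x+f(x)\big),\qquad \varphi(t)=\log\big(1-e^{-ke^t}\big).
\]
With $z=ke^t$, we have $\varphi'(t)=z/(e^z-1)$, which is positive and decreasing. So $\varphi$ is increasing and concave. As $\log(1-e^x)$ is strictly concave, so is the displayed sum. It tends to $-\infty$ at both ends of its domain, and is therefore single-peaked.

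\medskip\noindent\textbf{Part 3.} Let $\bar u=\Upsilon^*(\bar a)$ be the maximum of $\Upsilon^*$. Then $G(a,\bar u)\ge1$ on $I$, that is,
\[
a(1-a)e^{-ka\bar u}\le\gamma\,\ell(\bar u)/\bar u ,
\]
with equality at $\bar a$. So $\bar a$ maximizes the left-hand side, and
\[
\frac1{\bar a}-\frac1{1-\bar a}=k\bar u>0 .
\]
This gives $\bar a<1/2$. A higher $c$ shrinks $I$ and strictly raises $G$, so it strictly lowers $\bar u$. Since $1/a-1/(1-a)$ is strictly decreasing, $\bar a$ strictly rises.
\end{proof}

\begin{thebibliography}{}

\bibitem[Angelis and Bramoull\'e(2026)]{angelis2026}
Angelis, G. and Y.~Bramoull\'e (2026).
\newblock The matching function: A unified look into the black box.
\newblock arXiv:2605.09747.

\bibitem[Becker(1973)]{becker1973}
Becker, G.~S. (1973).
\newblock A theory of marriage: Part I.
\newblock {\em J Polit Econ\/}~{\em 81\/}(4), 813--846.

\bibitem[Bolletta and Merlino(2022)]{bm}
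Bolletta, U. and L.~P. Merlino (2022).
\newblock Marriage through friends.
\newblock {\em Dyn Games Appl\/}~{\em 12}, 1046--1066. arXiv:2111.03825.

\bibitem[Boyd et~al.(2007)]{boyd2007}
Boyd, S., S.-J. Kim, L.~Vandenberghe, and A.~Hassibi (2007).
\newblock A tutorial on geometric programming.
\newblock {\em Optim Eng\/}~{\em 8\/}(1), 67--127.

\bibitem[Cabrales et~al.(2011)]{cabrales2011}
Cabrales, A., A.~Calv\'o-Armengol, and Y.~Zenou (2011).
\newblock Social interactions and spillovers.
\newblock {\em Games Econ Behav\/}~{\em 72\/}(2), 339--360.

\bibitem[Calv\'o-Armengol(2004)]{calvo2004}
Calv\'o-Armengol, A. (2004).
\newblock Job contact networks.
\newblock {\em J Econ Theory\/}~{\em 115\/}(1), 191--206.

\bibitem[Duffin et~al.(1967)]{duffin1967}
Duffin, R.~J., E.~L. Peterson, and C.~Zener (1967).
\newblock {\em Geometric Programming: Theory and Application}.
\newblock Wiley.

\bibitem[Galeotti and Merlino(2014)]{galeotti2014}
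Galeotti, A. and L.~P. Merlino (2014).
\newblock Endogenous job contact networks.
\newblock {\em Int Econ Rev\/}~{\em 55\/}(4), 1201--1226.

\bibitem[Niculescu(2000)]{niculescu2000}
Niculescu, C.~P. (2000).
\newblock Convexity according to the geometric mean.
\newblock {\em Math Inequal Appl\/}~{\em 3\/}(2), 155--167.

\bibitem[Rosenfeld et~al.(2019)]{rosenfeld2019}
Rosenfeld, M.~J., R.~J. Thomas, and S.~Hausen (2019).
\newblock Disintermediating your friends: How online dating in the United States displaces other ways of meeting.
\newblock {\em Proc Natl Acad Sci USA\/}~{\em 116\/}(36), 17753--17758.

\end{thebibliography}

\end{document}
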